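# Variance Reduction in Actor Critic Methods, on Average over Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

At a given policy, an exact critic can make the policy gradient arbitrarily noisier than REINFORCE. We ask what happens on average over policies. For a uniformly drawn tabular policy with $m$ actions, with errors measured in the Fisher norm, we prove that the trajectory variance of REINFORCE is an affine function of the least squares loss of its baseline, whenever that baseline does not depend on the policy. For $m\ge3$, the Advantage and TD Actor Critic estimators have at most $(m-1)/(m-2)$ times the average variance of REINFORCE with any baseline. This constant is sharp and does not depend on the environment or the horizon $T$. For $m=2$, the worst ratio to plain REINFORCE is of order $T^2$. We also compute the smallest possible noise-to-signal ratio of REINFORCE for all $m$ and $T$, and show that $h$-step bootstrapping always improves on Monte Carlo exactly when $h<m$.

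**keywords**: Actor critic method, Variance reduction, Projection, Dirichlet distribution.

## 1 Introduction

Actor Critic methods replace the sampled returns of REINFORCE [Williams 1992] by values supplied by a critic, with the aim of reducing variance. Benhamou [2019] explains their efficiency by Pythagoras' theorem: the critic is a conditional expectation, hence an $L^2$ projection of the return.

That argument applies to one time step. Over a trajectory, each term is projected on a different $\sigma$-algebra and the terms are correlated. Subtracting the exact value function can also increase the variance, even in a bandit.

This paper asks whether there is an $L^2$ space in which the projection argument is correct for whole trajectories, and what it then says about the critic. We show that there is one: include the policy in the sample space, with the uniform law. Integration by parts in the policy then evaluates all covariances between time steps. The resulting comparisons hold in every finite environment, and they reveal a difference between two actions and three or more.

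## 2 Related Work

Greensmith et al. [2004] treat baselines as control variates and show that the value function is generally not the optimal one. Keane and Gao [2022] derive the optimal baseline for a trajectory at a fixed policy. They find that it can be arbitrarily better than the value function, although the two usually perform similarly in their experiments. Pan et al. [2026] give a bandit in which the exact value baseline increases the variance. Zhao et al. [2026] show that an exact action-value control variate can be arbitrarily far from optimal.

A second line of work studies the correlations along a trajectory. Cheng et al. [2019] and Huang and Jiang [2020] design control variates for them, using variance decompositions of which our Lemma 7.2 is a version. Kaledin et al. [2022] bound the variance by the critic's least squares loss when scores are bounded. Han and Yang [2026] compute the noise-to-signal ratio of REINFORCE in linear Gaussian systems.

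These analyses fix the policy. We know of no earlier comparison averaged over policies. Our tools are classical. Integration by parts in a parameter underlies the van Trees inequality [Gill and Levit 1995]. Lemma 7.3 is a Bochner-type computation, akin to the energy identity for the Skorokhod integral [Nualart 2006]. The eigenvalues in Appendix 7.6 are those of the Bernstein–Durrmeyer operators [Derriennic 1985; Berens et al. 1992], and we rederive them.

## 3 Background

There are $T$ time steps, $m\ge2$ actions, and finitely many observations and reward values. Put $d=m-1$. The state is the history $s_t=(o_0,a_0,r_1,o_1,\dots,r_t,o_t)$. An *environment* specifies the law of $o_0$ and the law of $(r_{t+1},o_{t+1})$ given $(s_t,a_t)$. Finite Markov decision processes are a special case. Any discount factor is included in the rewards.

The policy $\pi(a\mid o)$ is a softmax with one row of logits for each observation. Let $R_t=\sum_{u>t}r_u$, and let $J$ be the expected value of $R_0$ under the policy. Let $V_t$ and $Q_t$ be the exact values of $s_t$ and $(s_t,a_t)$, with $V_T=0$. Set
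$$A_t=Q_t-V_t,\qquad \delta_t=r_{t+1}+V_{t+1}-V_t,\qquad \varepsilon_t=\delta_t-A_t .$$

Fix an observation $o$, write $p=\pi(\cdot\mid o)$, and let $\nabla$ be the gradient with respect to the logits of this row. The other rows are arbitrary and fixed. The score at time $t$ is
$$\psi_t=\chi_t\,(e_{a_t}-p),\qquad \chi_t=\mathbf 1\{o_t=o\}.$$
A *baseline* $b_t$ is any measurable function of $(s_t,p)$. It is *frozen* if it depends on $s_t$ only. We study the unbiased estimators
$$G_b=\sum_t\psi_t(R_t-b_t),\quad G_Q=\sum_t\psi_tQ_t,\quad G_A=\sum_t\psi_tA_t,\quad G_{TD}=\sum_t\psi_t\delta_t ,$$
where $0\le t<T$. Plain REINFORCE is $G_0$, and REINFORCE with the value baseline is $G_V$.

Gradients lie in $\mathcal H=\{v\in\mathbb R^m:\sum_av_a=0\}$. We give $\mathcal H$ the Fisher inner product $\langle v,w\rangle=\sum_av_aw_a/p_a$. Then $|v|$ is the length of the natural gradient step for $\pi(\cdot\mid o)$.

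**From now on $p$ is uniform on the simplex, and $\mathbb E$ averages over both $p$ and the trajectory.** Define
$$\|G\|^2=\mathbb E|G|^2,\qquad \sigma^2(G)=\|G-\nabla J\|^2,\qquad K=\|\nabla J\|^2 .$$
Thus $\sigma^2(G)$ is the variance of $G$ at each policy, averaged over policies. Our variance inequalities extend to the full gradient by drawing all rows independently and summing over $o$.

Without averaging, no comparison is possible. Take $T=1$ and $r_1=\mathbf 1\{a_0=1\}$. The variance of $G_0$ at $p$ is $(1-p_1)^2$, while that of $G_A=G_{TD}=G_V$ tends to $d$ as $p_1\to1$.

## 4 Variance Reduction on Average

### 4.1 Frozen baselines and projection

After averaging, the whole trajectory obeys Pythagoras' theorem.

**Proposition 4.1** (Isometry). *For every frozen baseline,*
$$\sigma^2(G_b)+K=\|G_b\|^2=d\sum_t\mathbb E\big[\chi_t(R_t-b_t)^2\big].$$
*Hence $b_t^*=\mathbb E[R_t\mid s_t]$ is an optimal frozen baseline, and*
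$$\sigma^2(G_b)=\sigma^2(G_{b^*})+d\sum_t\mathbb E\big[\chi_t(b_t-b_t^*)^2\big].$$

*Proof.* See Appendix 7.2.

Fitting one baseline to all policies by ordinary least squares therefore minimizes exactly the average gradient variance. The solution $b^*$ is the value function averaged over the posterior law of the policy.

### 4.2 Bootstrapping

For weights $w_l\in[0,1]$ with $w_0=1$, let $G_w=\sum_t\psi_t\sum_{l<T-t}w_l\delta_{t+l}$. The choice $w_l=\mathbf 1\{l<h\}$ is $h$-step bootstrapping. The choice $w_l=\lambda^l$ is generalized advantage estimation [Schulman et al. 2016].

**Proposition 4.2** (Bootstrapping against Monte Carlo). *In every environment,*
$$\sigma^2(G_A)\le\sigma^2(G_V),\qquad \sigma^2(G_{TD})\le\sigma^2(G_V).$$
*More generally, $\sigma^2(G_w)\le\sigma^2(G_V)$ whenever $\sum_lw_l\le m-1$. For $h$-step bootstrapping, this inequality holds for all environments and horizons if and only if $h\le m-1$.*

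*Proof.* See Appendix 7.3.

### 4.3 Near optimality of the exact critic

We now let the competing baseline depend on the policy and on the whole history. This includes the optimal baseline of Keane and Gao.

**Proposition 4.3** (Actor Critic against every baseline). *Let $m\ge3$. For every environment, horizon and baseline $b$,*
$$\max\{\sigma^2(G_A),\sigma^2(G_{TD})\}\le\sigma^2(G_V)\le\frac{m-1}{m-2}\,\sigma^2(G_b).$$
*For every $m\ge 3$ and $T$, some environment and baseline give equality throughout with nonzero variances. Moreover,*
$$\sigma^2(G_Q)\le\frac{\sqrt{m-1}+1}{\sqrt{m-1}-1}\,\sigma^2(G_0).$$

*Proof.* See Appendix 7.4.

In other words, no baseline removes more than a fraction $1/(m-1)$ of the average variance left by the value function.

**Remark 4.1.** Proposition 4.4 of Benhamou [2019] states that $G_Q$ improves on $G_0$ and that $G_A$ improves on $G_{TD}$. For whole trajectories, both orderings can fail even on average, for every $m$. Appendix 7.5 gives the examples.

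## 5 Towards Noiseless REINFORCE

To understand the case $m=2$, we ask how accurate REINFORCE can be with no knowledge of the critic. Let
$$\kappa=\kappa(m,T)=m^2\sum_{t=1}^T\frac1{t(t+m-1)(t+m)} .$$

**Proposition 5.1** (Noise floor). *For every environment and every frozen baseline,*
$$\sigma^2(G_b)\ge\Big(\frac{m-1}{\kappa}-1\Big)K .$$
*Equality holds, with $K>0$, for $b=0$ in the environment with a single observation and rewards*
$$r_t=\frac{\ell_t-\ell_{t-1}}t,\qquad \ell_t=\frac{1+\#\{u<t:a_u=1\}}{t+m}. \tag{1}$$

*Proof.* See Appendix 7.6.

The quantity $\ell_t$ is Laplace's rule of succession. As $T\to\infty$, the floor on $\sigma^2/K$ decreases to
$$\frac{(m-1)^2}{m(H_m-1)}-1,\qquad H_m=1+\tfrac12+\dots+\tfrac1m .$$
This equals $3/5$ for $m=3$ and is asymptotic to $m/\log m$. For $m=2$ the floor is $2/(T(T+3))$, which tends to zero. One fixed reward then makes plain REINFORCE nearly exact on average over all policies. Adding an exact critic destroys this accuracy.

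**Proposition 5.2** (Two actions against three). *Let $C(m,T)$ be the least constant such that $\sigma^2(G_A)\le C(m,T)\,\sigma^2(G_0)$ in all environments. Then*
$$\frac{T(T+3)}4\le C(2,T)\le(T+2)^2,$$
*and for $m\ge3$,*
$$\frac{m^2}{m^2-m-1}\le C(m,T)\le\frac{m-1}{m-2}.$$
*The same bounds hold with $G_{TD}$ in place of $G_A$.*

*Proof.* See Appendix 7.7.

For $m\ge3$ the two bounds differ by $1/((m-2)(m^2-m-1))$. We do not determine $C(m,T)$ within that interval.

## 6 Conclusion

The projection view of Actor Critic methods becomes exact for trajectories once the policy is drawn uniformly. With three or more actions, the exact advantage is then within a sharp factor $(m-1)/(m-2)$ of every baseline method, whatever the horizon. With two actions it can be worse than plain REINFORCE by a factor of order $T^2$. These results concern tabular policies, exact critics and the Fisher norm. They give no guarantee at an individual policy.

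## 7 Appendix

### 7.1 Two preliminary lemmas

Let $k_t=\sum_{u<t}\chi_ue_{a_u}$ and $n_t=\sum_{u<t}\chi_u$, and put $S_t=\sum_{u<t}\psi_u=k_t-n_tp$. Given $p$, the probability of $s_t$ is a constant times $p^{k_t}=\prod_ap_a^{k_{t,a}}$, and $\nabla p^{k_t}=p^{k_t}S_t$.

For $v\in\mathcal H$, let $\partial_v$ be the directional derivative in $p$. Let $\operatorname{div}$ be the flat divergence on the simplex, and let $\int$ denote uniform integration over it. Direct computation gives
$$\langle v,\nabla F\rangle=\partial_vF,\qquad \langle e_a-p,v\rangle=\frac{v_a}{p_a},\qquad \langle e_a-p,e_{a'}-p\rangle=\frac{\mathbf 1\{a=a'\}}{p_a}-1 .$$
In particular $\langle\psi_u,\psi_v\rangle\ge-\chi_u\chi_v$ and $\mathbb E[|\psi_t|^2\mid s_t,p]=d\chi_t$.

Call $X$ a *$t$-polynomial* if it is a polynomial in $p$ whose coefficients are functions of $s_t$. The gradient $\nabla X$ is taken with $s_t$ fixed. Both $A_t$ and $\varepsilon_t$ are $(t+1)$-polynomials.

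**Lemma 7.1.** *Let $X$ be a $t$-polynomial. For $u<t$,*
$$\mathbb E\langle\psi_u,\nabla X+S_tX\rangle=d\,\mathbb E[\chi_uX]. \tag{2}$$
*Let $z=\sum_{u<t}\omega_u\psi_u$ with constants $\omega_u\in[0,1]$, and let $\omega=\sum_{u<t}\omega_u\chi_u$. Then*
$$\|\nabla X+zX\|^2=\|\nabla X\|^2+\mathbb E\big[(d\omega-\langle z,S_t-z\rangle)X^2\big], \tag{3}$$
$$\begin{aligned}\|\nabla X+S_tX\|^2-\|\nabla X+zX\|^2&=\mathbb E\big[(d(n_t-\omega)+\langle z,S_t-z\rangle)X^2\big]\\&\ge\mathbb E\big[(d-\omega)(n_t-\omega)X^2\big].\end{aligned} \tag{4}$$

*Proof.* Fix $s_t$ with $\chi_u=1$ and $a_u=a$, and let $F=p^{k_t}X$. The vector field $v=e_a-p$ has divergence $-d$. It is tangent to every face of the simplex except $\{p_a=0\}$, where $F$ vanishes because $k_{t,a}\ge1$. The divergence theorem gives $\int\partial_vF=d\int F$. Summing over $s_t$ proves (2).

Applying (2) to $X^2$ gives $2\mathbb E[X\langle z,\nabla X\rangle]=\mathbb E[(d\omega-\langle z,S_t\rangle)X^2]$, and (3) follows by expanding the square. The equality in (4) is the difference of two instances of (3). The inequality follows from
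$$\langle z,S_t-z\rangle=\sum_{u,v}\omega_u(1-\omega_v)\langle\psi_u,\psi_v\rangle\ge-\omega(n_t-\omega).\qquad∎$$

**Lemma 7.2.** *Let $G=\sum_t(y_tA_t+z_t\varepsilon_t+c_t\psi_t)$. Suppose that $y_t-\psi_t\in\mathcal H$ and $c_t\in\mathbb R$ are functions of $(s_t,p)$, and that $z_t\in\mathcal H$ is a function of $(s_t,a_t,p)$. Then $G$ is unbiased and*
$$\sigma^2(G)=\|\nabla V_0-\nabla J\|^2+\sum_t\|\nabla A_t+y_tA_t+c_t\psi_t\|^2+\sum_t\|\nabla\varepsilon_t+z_t\varepsilon_t\|^2. \tag{5}$$

*Proof.* On a fixed trajectory, $V_0+\sum_t(A_t+\varepsilon_t)=R_0$ does not depend on $p$. Adding its gradient, which is zero, to $G-\nabla J$ expresses $G-\nabla J$ as the sum of the vectors whose norms appear in (5).

Fix $p$. Given $s_t$, both $A_t$ and $\psi_t$ are centered. Differentiating $\sum_a\pi(a\mid o_t)A(s_t,a)=0$ shows that $\nabla A_t+\psi_tA_t$ is centered too. Given $(s_t,a_t)$, both $\varepsilon_t$ and $\nabla\varepsilon_t$ are centered, because transition probabilities do not depend on $p$. The vectors are therefore martingale differences and are orthogonal. Integrate over $p$. ∎

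Since $R_t-V_t=\sum_{u\ge t}\delta_u$, our estimators correspond to the following choices.

| Estimator | $y_t$ | $z_t$ | $c_t$ |
|---|---|---|---|
| $G_b$ | $S_{t+1}$ | $S_{t+1}$ | $V_t-b_t$ |
| $G_w$ | $\sum_{u\le t}w_{t-u}\psi_u$ | $\sum_{u\le t}w_{t-u}\psi_u$ | $0$ |
| $G_A$ | $\psi_t$ | $0$ | $0$ |
| $G_Q$ | $\psi_t$ | $0$ | $V_t$ |

### 7.2 Proof of Proposition 4.1

Put $Y_t=R_t-b_t$ and $Y_T=0$. Then $\rho_t=Y_{t-1}-Y_t$ is a function of $s_t$, and $G_b=\sum_{t=1}^TS_t\rho_t$. For $t\le v$, apply (2) to the $v$-polynomial $X=\rho_t\rho_v$, whose gradient is zero, and sum over $u<t$:
$$\mathbb E[\rho_t\rho_v\langle S_t,S_v\rangle]=d\,\mathbb E[n_t\rho_t\rho_v].$$
Hence
$$\|G_b\|^2=d\sum_{t,v}\mathbb E[n_{\min(t,v)}\rho_t\rho_v]=d\sum_u\mathbb E[\chi_uY_u^2].$$
Unbiasedness gives $\|G_b\|^2=\sigma^2(G_b)+K$. The last claim is Pythagoras' theorem for $\mathbb E[R_t\mid s_t]$. ∎

### 7.3 Proof of Proposition 4.2

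Compare the terms of (5) one by one with those of $G_V$. Use (4) at time $t+1$, with $X=A_t$ and with $X=\varepsilon_t$. For $G_A$ and $G_{TD}$ we have $\omega\le1\le d$. For $G_w$ we have $\omega\le\sum_lw_l\le d$. In each case the right side of (4) is nonnegative.

For the converse, let $h\ge m$ and $T=h+1$, with a single observation. All rewards vanish except $r_T$, which is a fair random sign if the actions were $(1,2,\dots,2)$ and is zero otherwise. All values vanish, so $G_V=S_Tr_T$ and $G_w=zr_T$ with $z=\psi_1+\dots+\psi_h$. When $r_T\ne0$ we have $\langle z,\psi_0\rangle=-h$. By (4),
$$\sigma^2(G_V)-\sigma^2(G_w)=(d-h)\,\mathbb E r_T^2<0.\qquad∎$$

### 7.4 Proof of Proposition 4.3

Fix a state $s_t$ with $\chi_t=1$, and write $k,n,S$ for $k_t,n_t,S_t$. Let $q=p^k$ and $A_a=A(s_t,a)$. The polynomial vector field $g=(p_aA_a)_a$ takes values in $\mathcal H$ and is tangent to every face. At each interior point $p$, define linear maps of $\mathcal H$ by
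$$Uv=\partial_vg,\qquad Wv=\partial_vg+\langle S,v\rangle g .$$
Let $|U|$ and $|W|$ be their Hilbert–Schmidt norms for the Fisher inner product.

The adjoints of these maps satisfy
$$U^*(e_a-p)=\nabla A_a+(e_a-p)A_a,\qquad W^*(e_a-p)=\nabla A_a+(S+e_a-p)A_a .$$
Also $\sum_ap_a\langle e_a-p,v\rangle(e_a-p)=v$ for all $v\in\mathcal H$, so traces and norms can be computed in this frame. For every real $c$ we obtain
$$\begin{aligned}\mathbb E\big[|\nabla A_t+\psi_tA_t+c\psi_t|^2\mid s_t,p\big]&=|U|^2+2c\operatorname{tr}U+dc^2,\\ \mathbb E\big[|\nabla A_t+S_{t+1}A_t+c\psi_t|^2\mid s_t,p\big]&=|W|^2+2c\operatorname{tr}W+dc^2.\end{aligned} \tag{6}$$
At a fixed $p$, Cauchy–Schwarz gives only $(\operatorname{tr}W)^2\le d|W|^2$. Averaging removes the factor $d$.

**Lemma 7.3.** *Each of $\int q|U|^2$, $\int q(\operatorname{tr}U)^2$ and $\int q(\operatorname{tr}W)^2$ is at most $\int q|W|^2$.*

*Proof.* Define
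$$x=\operatorname{div}g=\operatorname{tr}U,\qquad \eta=\langle S,g\rangle=\sum_ak_aA_a,\qquad y=\langle S,Ug\rangle,\qquad \Gamma=\sum_ak_aA_a^2\ge0 .$$
Then $\operatorname{tr}W=x+\eta$ and $\operatorname{tr}W^2=\operatorname{tr}U^2+2y+\eta^2$. Differentiation gives
$$\partial_g\eta=y-\Gamma,\qquad \operatorname{div}(Ug)=\partial_gx+\operatorname{tr}U^2 .$$

For a polynomial field $v$ tangent to all faces, $\int q(\operatorname{div}v+\langle S,v\rangle)=\int\operatorname{div}(qv)=0$. The fields $xg$ and $\eta g$ are tangent to all faces. So is $Ug$, since $(Ug)_a=p_a(A_a^2+\partial_gA_a)$. Applying the identity to $xg-Ug$ and to $\eta g$ yields
$$\int q(x^2+x\eta)=\int q(\operatorname{tr}U^2+y),\qquad \int q(x\eta+\eta^2)=\int q(\Gamma-y).$$
Adding and subtracting these two equations gives
$$\int q(\operatorname{tr}W)^2=\int q(\operatorname{tr}U^2+\Gamma),\qquad \int q(\operatorname{tr}U)^2=\int q(\operatorname{tr}W^2-\Gamma). \tag{7}$$

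Now apply (4) at time $t+1$, with $z=\psi_t$ and with $X$ equal to $A_t$ times the indicator of the fixed state. Since $\langle e_a-p,S\rangle=k_a/p_a-n$, we get
$$\int q(|W|^2-|U|^2)=\int q\Big((d-1)n\sum_ap_aA_a^2+\Gamma\Big)\ge\int q\,\Gamma. \tag{8}$$
The lemma follows from (7), (8) and the inequality $\operatorname{tr}M^2\le|M|^2$, valid for any linear map $M$. ∎

**Comparison with a baseline.** Write $U_t,W_t$ for the maps at $s_t$. In (5), changing the baseline affects only the action terms with $\chi_t=1$. Minimizing (6) over $c$ and using Lemma 7.3,
$$\sigma^2(G_b)\ge\sigma^2(G_V)-\frac1d\sum_t\mathbb E[\chi_t(\operatorname{tr}W_t)^2]\ge\sigma^2(G_V)-\frac1d\sum_t\mathbb E[\chi_t|W_t|^2]\ge\Big(1-\frac1d\Big)\sigma^2(G_V).$$
The first inequality is an equality for $b_t=V_t+\operatorname{tr}W_t/d$. Together with Proposition 4.2, this proves the chain of inequalities.

**Equality.** Take a single observation, $r_1=\mathbf 1\{a_0=1\}$, and zero rewards afterwards. Then $G_A=G_{TD}=G_V$ and $A_0=\mathbf 1\{a_0=1\}-p_1$. Put $K_1=\mathbb E[p_1(1-p_1)]=m\operatorname{Var}p_1$. Equations (5) and (3) give
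$$\sigma^2(G_V)=\|\nabla A_0\|^2+d\,\mathbb EA_0^2=mK_1. \tag{9}$$
Here $g=p_1(e_1-p)$, so $\operatorname{tr}W_0=1-mp_1$ and $\mathbb E(\operatorname{tr}W_0)^2=mK_1$. The baseline above therefore has $\sigma^2(G_b)=(1-1/d)\sigma^2(G_V)$.

**The Q estimator.** Let $\alpha^2=\mathbb E[\chi_t|W_t|^2]$ and $\beta^2=d\,\mathbb E[\chi_tV_t^2]$. By Lemma 7.3 and Cauchy–Schwarz, both $2|\mathbb E[\chi_tV_t\operatorname{tr}U_t]|$ and $2|\mathbb E[\chi_tV_t\operatorname{tr}W_t]|$ are at most $(\alpha^2+\beta^2)/\sqrt d$.

Consider the action term of (5) restricted to $\{\chi_t=1\}$. By (6), it is at most $(1+d^{-1/2})(\alpha^2+\beta^2)$ for $G_Q$ and at least $(1-d^{-1/2})(\alpha^2+\beta^2)$ for $G_0$. By (4) with $z=0$, each remaining term for $G_Q$ is at most the corresponding term for $G_0$. Summing proves the bound. ∎

### 7.5 Proof of Remark 4.1

Take $T=2$, a single observation, $r_1=0$ and $r_2=\mathbf 1\{a_0=a_1=1\}+c$. By (5) and (6), $\sigma^2(G_Q)-\sigma^2(G_0)$ is affine in $c$, with slope
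$$2\sum_t\mathbb E[\operatorname{tr}U_t-\operatorname{tr}W_t]=-2\,\mathbb E[p_1(1-p_1)]<0 .$$
It is therefore positive for sufficiently negative $c$.

Next take $T=m+3$. The observation is $o$ at all times except $t=2$, when it is a fair random sign $\xi$. The only reward is $r_T$. It equals $\xi$ if $a_0=a_1=1$ and none of $a_3,\dots,a_{m+2}$ equals $1$, and it is zero otherwise. The only nonzero $\varepsilon_t$ is $\varepsilon_1=\mathbf 1\{a_0=a_1=1\}\,\xi(1-p_1)^m$. By (5) and (3),
$$\sigma^2(G_{TD})-\sigma^2(G_A)=\mathbb E\big[p_1^2(1-p_1)^{2m}(m-1/p_1)\big].$$
Under the $\mathrm{Beta}(3,d+2m)$ law, the mean of $1/p_1$ is $1+d/2+m>m$. The difference is therefore negative. ∎

### 7.6 Proof of Proposition 5.1

By Proposition 4.1, the inequality amounts to $K\le\kappa\sum_t\mathbb E[\chi_tY_t^2]$, where $Y_t=R_t-b_t$.

**Step 1: duality.** Draw $x_1,\dots,x_T$ independently from $p$, and use $x_j$ as the action at the $j$-th visit to $o$. All other randomness is generated by a variable $\xi$ independent of $(p,x_1,\dots,x_T)$. Let $Y^{(j)}$ be the value of $Y_t$ at the $j$-th visit, or zero if there is no such visit. Then $\rho^{(j)}=Y^{(j)}-Y^{(j+1)}$ is a function of $(\xi,x_1,\dots,x_j)$, and $R_0-Y^{(1)}$ is a function of $\xi$.

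For a polynomial $F$, put $LF=-\operatorname{div}\nabla F$. The field $\nabla F$ is tangent to all faces, so $\mathbb E[F'\,LF]=\mathbb E\langle\nabla F',\nabla F\rangle$ for every polynomial $F'$. Hence $\varphi=LJ$ has mean zero and $K=\mathbb E[\varphi J]$. Define
$$\varphi_u=\mathbb E[\varphi\mid x_1,\dots,x_u],\qquad \Delta_u=\varphi_u-\varphi_{u-1},\qquad Z_j=\sum_{u=j}^T\frac{\Delta_u}u .$$
The $\Delta_u$ are martingale differences, so $\mathbb E[\sum_{j\le l}Z_j\mid\xi,x_1,\dots,x_l]=\varphi_l$. Therefore
$$K=\mathbb E[\varphi Y^{(1)}]=\sum_l\mathbb E[\rho^{(l)}\varphi_l]=\sum_j\mathbb E[Y^{(j)}Z_j].$$
Moreover $\sum_j\mathbb EZ_j^2=\sum_{u\le T}\mathbb E\Delta_u^2/u$ and $\sum_j\mathbb E(Y^{(j)})^2=\sum_t\mathbb E[\chi_tY_t^2]$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{u\le T}\frac{\mathbb E\Delta_u^2}u\le\kappa K. \tag{10}$$

**Step 2: diagonalization.** Let $B_uF=\mathbb E\big[\,\mathbb E[F\mid x_1,\dots,x_u]\mid p\,\big]$. Both $L$ and $B_u$ are symmetric. For a monomial $p^\alpha$ of degree $j$, we have, modulo polynomials of lower degree,
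$$Lp^\alpha=\mu_jp^\alpha,\qquad B_up^\alpha=\lambda_{j,u}p^\alpha,\qquad\text{where}\quad \mu_j=j(j+d),\quad \lambda_{j,u}=\prod_{i=0}^{j-1}\frac{u-i}{u+m+i}.$$
The first formula follows from $\nabla p^\alpha=p^\alpha(\alpha-jp)$. The second follows from the moments of the Dirichlet posterior and the factorial moments of the multinomial law.

By symmetry, $L$ and $B_u$ act by these scalars on polynomials of degree $j$ that are orthogonal to all lower degrees. Decompose $J=\sum_jJ_j$ accordingly. Since $\mathbb E\varphi_u^2=\mathbb E[\varphi B_u\varphi]$,
$$K=\sum_j\mu_j\mathbb EJ_j^2,\qquad \mathbb E\Delta_u^2=\sum_j\mu_j^2(\lambda_{j,u}-\lambda_{j,u-1})\,\mathbb EJ_j^2 .$$
So (10) holds if, for all $j\ge1$,
$$\mu_j\sum_{u=1}^T\frac{\lambda_{j,u}-\lambda_{j,u-1}}u\le\kappa. \tag{11}$$
For $j=1$ this is an equality, because $\mu_1=m$ and $\lambda_{1,u}=u/(u+m)$.

**Step 3: degree one is extremal.** The product formula gives
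$$\lambda_{j,u}-\lambda_{j,u-1}=\frac{\mu_j\lambda_{j,u}}{u(u+d)}\qquad(u\ge1).$$
Define
$$\zeta_u=\sum_{v\ge u}\frac1{v(v+d)}=\frac1d\sum_{i=0}^{d-1}\frac1{u+i},\qquad \nu_j(u)=\mu_j\zeta_u(\lambda_{j,u}-\lambda_{j,u-1}).$$
Exchanging the order of summation,
$$\sum_{u\ge1}\nu_j(u)=\sum_{v\ge1}\frac{\mu_j\lambda_{j,v}}{v(v+d)}=\lim_{v\to\infty}\lambda_{j,v}=1 .$$
Thus $\nu_j$ is a probability law. The left side of (11) is the $\nu_j$-mean of the nonincreasing function $\mathbf 1\{u\le T\}/(u\zeta_u)$. The ratio $\nu_j(u)/\nu_1(u)$ is proportional to $\lambda_{j,u}/\lambda_{1,u}$, which is nondecreasing in $u$. By Chebyshev's association inequality, the mean is largest for $j=1$. This proves (11).

**Equality.** In environment (1), $\ell_t=\mathbb E[p_1\mid s_t]$ is a martingale and $\mathbb E[\ell_t\mid p]=1/m+\lambda_{1,t}(p_1-1/m)$. Hence $J=(\kappa/m)(p_1-1/m)$ and $K=(\kappa^2/m)\operatorname{Var}p_1$. Also $\operatorname{Var}\ell_t=\lambda_{1,t}\operatorname{Var}p_1$, so
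$$\sum_t\mathbb ER_t^2=\sum_{t=1}^T\frac{\mathbb E(\ell_t-\ell_{t-1})^2}t=\frac\kappa m\operatorname{Var}p_1=\frac K\kappa.\qquad∎$$

### 7.7 Proof of Proposition 5.2

**Upper bounds.** For $m\ge3$, use Proposition 4.3 with $b=0$.

For $m=2$ we have $\kappa=1-2/((T+1)(T+2))$, so Proposition 5.1 gives $K\le\frac12T(T+3)\,\sigma^2(G_0)$. The terms of $G_0-G_V=\sum_t\psi_tV_t$ are orthogonal. By Jensen's inequality and Proposition 4.1,
$$\|G_0-G_V\|^2=\sum_t\mathbb E[\chi_tV_t^2]\le\sum_t\mathbb E[\chi_tR_t^2]=\sigma^2(G_0)+K\le(T+1)^2\sigma^2(G_0).$$
Hence $\sigma(G_V)\le(T+2)\,\sigma(G_0)$, and Proposition 4.2 gives the bound.

**Lower bounds.** In environment (1), the return has the form
$$R_0=\text{const}+\sum_t\alpha_t\mathbf 1\{a_t=1\},\qquad \sum_t\alpha_t=\kappa/m .$$
Thus $\delta_t=A_t=\alpha_t(\mathbf 1\{a_t=1\}-p_1)$. The terms of $G_A=G_{TD}$ are independent given $p$, so (9) gives
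$$\frac{\sigma^2(G_A)}K=m\,\frac{\sum_t\alpha_t^2}{(\sum_t\alpha_t)^2}. \tag{12}$$

For $m\ge3$, use (1) with horizon one, followed by zero rewards. Then $\kappa(m,1)=m/(m+1)$, so $\sigma^2(G_0)=K(m^2-m-1)/m$. Equation (12) gives $\sigma^2(G_A)=mK$, and the ratio is $m^2/(m^2-m-1)$.

For $m=2$, summation by parts gives $R_0=\sum_{u=1}^{T-1}\frac{\ell_u}{u(u+1)}+\frac{\ell_T}T-\ell_0$. Therefore
$$\alpha_0=\sum_{u=1}^{T-1}\frac1{u(u+1)(u+2)}+\frac1{T(T+2)}=\frac14+\frac1{2(T+1)(T+2)} .$$
Since $0<\sum_t\alpha_t\le1/2$, equation (12) gives $\sigma^2(G_A)\ge K/2$. On the other hand $\sigma^2(G_0)=2K/(T(T+3))$. The ratio is at least $T(T+3)/4$. ∎
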